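# The Price of Smoothness in Plane-Wave Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Plane-wave detection asks for the slope and waveform of a wave crossing a line of receivers. Symes solved this problem by differential semblance optimization, with a waveform estimate that is Lipschitz stable with the loss of one derivative. We determine how much of this loss other objective functions can avoid, for time-periodic data and worst-case square-integrable noise.

Among objectives of class $C^k$ in the slope ($k\ge1$) and polynomial of even degree $m$ in the data, the least loss with which all local minimizers obey a locally uniform Lipschitz estimate is exactly $\min(1,k/m)$ derivatives, in a Besov scale. An objective that is smooth in both slope and data can lose less than one derivative only if its gradient vanishes to infinite order at consistent data.

We also consider data in a frequency band whose limits have ratio $B$. For the best quadratic objective, the worst ratio of the residual at a local minimizer to the least-squares optimum is of order $B^{1/5}$. For every fixed degree this ratio grows at least like a power of $B$.

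## 0 Introduction

This paper concerns the limits of local optimization in a model inverse problem of wave propagation, posed by Symes [1993]. Receivers fill the interval $-1\le x\le1$. A plane wave with slope $s\in[-1,1]$ and waveform $u$ produces the record
$$\phi[s,u](x,t)=u(t+sx).$$
We treat the periodic case: all signals are real, $2\pi$-periodic in $t$, and of zero mean in $t$. The square-integrable records form a Hilbert space $F$, and those of the form $\phi[s,u]$ are called *consistent*. Given $z\in F$ near a consistent record $z^*=\phi[s^*,u^*]$, one wishes to estimate $s^*$ and $u^*$.

Symes required that an estimator be (i) exact for consistent data, (ii) locally Lipschitz in suitable metrics, and (iii) computable by local optimization. Because of (iii), the first two requirements apply to *every* local minimizer of the objective. Output least squares fails this test. For sufficiently oscillatory signals, the differential semblance objective
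$$J_\sigma[s;z]=\min_v\ \|\partial_tv-z\|^2+\sigma^2\|\partial_xv-s\,\partial_tv\|^2$$
passes it. Averaging the normal equation over $x$ shows that the accompanying waveform estimate is the *stack*
$$U[s;z](t)=\frac12\int_{-1}^1dx\ z(x,t-sx).$$
The Lipschitz estimate for $U$ loses one derivative (Symes [1993], Corollary 2.11), and Symes remarked that this is sharp for $J_\sigma$. We ask whether a different objective can do better.

Write $u=\sqrt2\,\mathrm{Re}\sum_{n\ge1}u_ne^{int}$. For $r\ge0$ we measure waveform errors in the Besov norm
$$|u|_r=\sup_{N\ge1}N^{-r}\Big(\sum_{n\le N}|u_n|^2\Big)^{1/2}.$$
This norm is dominated by that of $H^{-r}$, and dominates that of $H^{-r'}$ for every $r'>r$.

An *objective of class $C^k$* is an infinitely Fréchet differentiable map $z\mapsto J[\cdot\,;z]$ from an open subset of $F$ into $C^k[-1,1]$. For nonintegral $k$ the latter is a Hölder space, and class $C^\infty$ means class $C^k$ for all $k$. The objective has *degree $m$* if this map is a continuous polynomial on $F$ of degree at most $m$.

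Linear extensions with homogeneous quadratic penalties give objectives that are quadratic in the data, once the linear variables are eliminated. In particular $J_\sigma$ has degree 2 and class $C^\infty$ (Symes [1993], proof of Theorem 2.3).

We call $J$ *stable with loss $r$* at a nonzero consistent record if there are an open ball $V$ about that record and a constant $L$ such that
$$|s-s^*|+\big|U[s;z]-u^*\big|_r\le L\,\|z-z^*\|\tag{0.1}$$
whenever $z$ and $z^*=\phi[s^*,u^*]$ lie in $V$ and $s$ is a local minimizer of $J[\cdot\,;z]$ on $[-1,1]$.

Our first main result (Sections 1 and 2) concerns even $m\ge2$ and $1\le k\le\infty$. An objective of degree $m$ and class $C^k$ that is stable with loss $r$ exists if and only if
$$r\ \ge\ \min(1,\,k/m).$$
Thus the loss found by Symes is optimal among all twice continuously differentiable quadratic objectives. It is also optimal among $C^\infty$ objectives analytic in the data, and among $C^2$ objectives with nonzero Hessian at the solution, the usual hypothesis for Newton's method. If class $C^1$ is acceptable, an explicit convex quadratic objective loses only half a derivative.

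Our second main result (Section 3) concerns data with frequencies $N\le n\le BN$. Here the objective may be designed for the band, and need only be continuous in $s$. We compare the residual at its local minimizers with the global least-squares residual. For quadratic objectives, the best ratio that can be guaranteed lies between two absolute multiples of $B^{1/5}$. For even degree $m\ge4$ it lies between multiples of $B^{1/(2m^2+3)}$ and $B^{1/m}$. We do not determine the exponent in that case.

The closest earlier work on whole classes of objectives is that of Kim and Symes [1998] and Stolk and Symes [2003]. It shows, under structural hypotheses, that a smooth quadratic objective must be essentially pseudodifferential, that is, of differential semblance type. Those results describe the form of a smooth objective, whereas ours bound its accuracy. For single-trace transmission, Symes [2021] and Symes, Chen and Minkoff [2022] bound the error at all stationary points of one extended objective, and Symes [2020] exhibits spurious minima of another. We know of no earlier lower bound on accuracy covering all objectives of a given smoothness or degree.

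Our constructions borrow three familiar ideas:

- bounded scores and medians from robust statistics (Huber [1964]);
- the use of Hilbert transforms in slope estimation (for example Liu et al. [2024]);
- the ordering of frequencies from low to high (Bunks et al. [1995]).

All results concern a single objective. We make no claim about continuation schemes, which minimize a sequence of objectives.

We close with notation. Let $H$ be the complex space $L^2([-1,1],dx/2)$, and put $e_\kappa(x)=e^{i\kappa x}$. A record has coefficients $z_n\in H$, defined like the $u_n$, and $\|z\|^2=\sum\|z_n\|^2$. The coefficients of $\phi[s,u]$ are $u_ne_{ns}$, and those of $U[s;z]$ are $\langle z_n,e_{ns}\rangle$. Put
$$f^\perp=f-\langle f,1\rangle,\qquad d(\kappa)=\min(|\kappa|,1).$$
Since $\langle e_\kappa,1\rangle=\operatorname{sinc}\kappa=\kappa^{-1}\sin\kappa$, elementary estimates give
$$\tfrac12d(\kappa)\le\|e_\kappa^\perp\|\le d(\kappa),\qquad 0\le1-\operatorname{sinc}\kappa\le2d(\kappa),\qquad 1-\operatorname{sinc}\kappa\ge\tfrac17\ \text{ if }|\kappa|\ge1.\tag{0.2}$$
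The letters $c,C$ denote positive constants that may change from line to line.

## 1 Necessary Loss of Derivatives

In this section we prove the lower bound. We first observe that the location of the local minimizers dictates the sign of the gradient. We then construct records for which a smooth gradient cannot have the required sign.

**Lemma 1.1** *If $f\in C[-1,1]$ has no local minimizer in $[-1,a]$, then $f$ is strictly decreasing there. If it has none in $[a,1]$, then it is strictly increasing there.*

*Proof.* Suppose $s_1<s_2\le a$ and $f(s_1)\le f(s_2)$. The minimum of $f$ over $[-1,s_2]$ is then attained to the left of $s_2$, at a local minimizer of $f$. The second assertion is symmetric. q.e.d.

Write $P[s;z]=\partial_sJ[s;z]$, and let $D$ denote differentiation in $z$. The *order* of $J$ on $V$ is the least integer $q\ge0$ such that
$$D^qP[s;\phi[s,u]]\ne0\quad\text{for some }\phi[s,u]\in V.$$
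If there is no such integer, we call $J$ *flat* on $V$.

**Theorem 1.2** *Let $J$ be of class $C^k$, $1\le k<\infty$, and satisfy (0.1) on $V$ with $0\le r<1$. If $J$ has finite order $q$ on $V$, then $q$ is odd and*
$$r\ge\frac{k}{q+1}.$$

*Remark.* The proof compares two contributions to the gradient. A perturbation of size $\delta$ in a fixed direction contributes about $\delta^q$, with either sign. A wave of frequency $1/\delta$ and amplitude $A$ is badly stacked if the slope is wrong by $\delta$, so it must outweigh that perturbation. Smoothness essentially limits its contribution to $\delta^{k-1}A^{q+1}$.

*Proof.* By continuity and density, we can choose $s_0\in(-1,1)$, a trigonometric polynomial $u_0$, and a unit vector $v\in F$ such that $\phi[s_0,u_0]\in V$ and
$$D^qP[s_0;\phi[s_0,u_0]](v,\dots,v)\ne0.$$
For small $\tau$, the records $\zeta_\tau=\phi[s_0+\tau,u_0]$ form a smooth curve in $V$.

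*Step 1: $q$ is odd.* Let $\xi\in F$ lie within $1/(2L)$ of the tangent vector $\partial_\tau\zeta_\tau|_{\tau=0}$. For small $y\ne0$,
$$\|\zeta_0+y\xi-\zeta_y\|<|y|/L.$$
By (0.1), all local minimizers for the record $\zeta_0+y\xi$ are at distance less than $|y|$ from $s_0+y$. Lemma 1.1 gives
$$0\ \ge\ y\,P[s_0;\zeta_0+y\xi]=\frac{y^{q+1}}{q!}D^qP[s_0;\zeta_0](\xi,\dots,\xi)+O(|y|^{q+2}).$$
If $q$ were even, the polynomial $D^qP[s_0;\zeta_0](\xi,\dots,\xi)$ would vanish on a ball, hence everywhere. This contradicts the choice of $v$.

*Step 2: Taylor coefficients.* For an integer $n$ exceeding the degree of $u_0$, put
$$w_\tau=\phi[s_0+\tau,\sqrt2\cos nt],\qquad w=w_0 .$$
Then $\|w\|=1$ and $\|w-w_\tau\|\le n|\tau|$. Let $c_{ij}(\tau)$ be the coefficient of $\alpha^i\beta^j$ in the Taylor expansion at the origin of
$$h_\tau(\alpha,\beta)=P[s_0+\tau;\ \zeta_\tau+\alpha w+\beta v].$$
Fix an integer $\ell\ge q$ with $(1-r)(\ell+1)>q$, and consider only $i+j\le\ell$. Constants below are independent of $n$.

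By the definition of $q$ and the choice of $v$, for small $\tau$,
$$c_{ij}(\tau)=0\quad(i+j<q),\qquad |c_{0q}(\tau)|\ge c.\tag{1.1}$$
We claim also that
$$|c_{ij}(\tau)|\le C\big(|\tau|^{q-j}+|\tau|^{k-1}\big)\qquad(j<q).\tag{1.2}$$

To see this, write $(w^i,v^j)$ for $i$ copies of $w$ and $j$ copies of $v$. The map
$$y\mapsto D^{i+j}P[\,\cdot\,;\zeta_y](w^i,v^j)$$
is a smooth curve in $C^{k-1}[-1,1]$. Its derivatives are bounded independently of $n$, because $\|w\|=1$. By the chain rule, $c_{ij}$ is bounded in $C^{k-1}$ on a fixed interval about $0$, uniformly in $n$.

Next, $\zeta_\tau+\alpha w_\tau$ is consistent with slope $s_0+\tau$ for every small $\alpha$. Hence all derivatives of $P[s_0+\tau;\cdot\,]$ of order less than $q$ vanish there. Differentiating in $\alpha$, we find that the symmetric form $D^{i+j}P[s_0+\tau;\zeta_\tau]$ vanishes whenever fewer than $q$ of its arguments differ from $w_\tau$.

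Now substitute $w=w_\tau+(w-w_\tau)$ and expand. Every surviving term contains at least $q-j$ factors $w-w_\tau$. So for each fixed $n$ we have $c_{ij}(\tau)=O(|\tau|^{q-j})$, and therefore
$$c_{ij}^{(l)}(0)=0\quad\text{for all integers }l<q-j\text{ with }l\le k-1.$$
Taylor's theorem and the uniform $C^{k-1}$ bound give $|c_{ij}(\tau)|\le C|\tau|^{\min(q-j,\,k-1)}$. This proves (1.2).

*Step 3: the sign of the gradient.* Put $\delta=1/n$ and $A=K\delta^{1-r}$, where $K\ge1$ will be fixed shortly. Then $\delta\le A$, and $A\to0$ as $n\to\infty$. Let
$$\Omega=\{(\alpha,\beta):\ A\le|\alpha|\le2A,\ |\beta|\le\delta\}.$$
For $(\alpha,\beta)\in\Omega$ and large $n$, the records
$$z=\zeta_\delta+\alpha w+\beta v,\qquad z^*=\zeta_0+\alpha w$$
lie in $V$. The second is consistent with slope $s_0$, and $\|z-z^*\|\le C_0\delta$ with $C_0$ independent of $K$.

Suppose a local minimizer for $z$ satisfies $|s-s_0|\ge\delta$. By (0.2), the $n$th coefficient of $U[s;z]-u^*$ has modulus at least $A/7-C_0\delta$. Then (0.1) gives
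$$K\delta/7-C_0\delta\ \le\ n^{-r}(A/7-C_0\delta)\ \le\ LC_0\delta .$$
Fix $K>7(L+1)C_0$, so that this is impossible. Lemma 1.1 now yields
$$h_\delta\ge0\quad\text{on }\Omega.\tag{1.3}$$

*Step 4: comparison.* The set $\Omega$ is invariant under both sign changes. So (1.3) implies
$$0\le h_\delta(\alpha,\beta)\le\sum_{\pm,\pm}h_\delta(\pm\alpha,\pm\beta)\quad\text{on }\Omega.$$
On $\Omega$, $h_\delta$ differs from its Taylor polynomial $p$ of degree $\ell$ by $O(A^{\ell+1})=o(\delta^q)$. Hence
$$\sup_\Omega|p|\le C\sum_{i,j\ \mathrm{even}}|c_{ij}(\delta)|A^i\delta^j+o(\delta^q).\tag{1.4}$$

Rescale $\Omega$ to a fixed pair of rectangles. Since all norms on polynomials of degree at most $\ell$ are equivalent, the left side of (1.4) is at least $c|c_{0q}(\delta)|\delta^q\ge c\,\delta^q$.

Since $q$ is odd, (1.1) shows that each nonzero term on the right has $i+j\ge q+1$. Terms with $j>q$ are $O(\delta^{q+1})$. Terms with $j<q$ have $i\ge2$, and by (1.2) they are at most
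$$C\big(A^2\delta^q+\delta^{k-1}A^{q+1}\big).$$
Absorbing all terms that are $o(\delta^q)$, we obtain
$$\delta^q\le C\,\delta^{\,k-1+(1-r)(q+1)}$$
for all large $n$. Thus $q\ge k-1+(1-r)(q+1)$, which is the assertion. q.e.d.

**Corollary 1.3** *Let $J$ be stable with loss $r$ at $z_0=\phi[s_0,u_0]\ne0$.*

(a) *If $J$ has class $C^k$, $1\le k\le\infty$, and even degree $m\ge2$, then $r\ge\min(1,k/m)$.*

(b) *If $J$ has class $C^\infty$, then $r\ge1$ unless $J$ is flat near $z_0$. In particular $r\ge1$ if $J$ is also real analytic in the data.*

(c) *If $J$ has class $C^2$ and $\partial_s^2J[s_0;z_0]\ne0$, then $r\ge1$.*

*Proof.* Assume $r<1$. If $J$ were both analytic in the data and flat on $V$, then $P[s;\cdot\,]$ would vanish on $V$ for all $s$ near $s_0$. So $J[\cdot\,;z_0]$ would have an interval of local minimizers, contrary to (0.1) with $z=z^*=z_0$.

In case (a) the order $q$ is therefore finite, and so at most $m$. Since it is odd, $q+1\le m$, and Theorem 1.2 gives the result. For (b), and for (a) with $k=\infty$, apply that theorem with $k$ arbitrarily large.

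In case (c), Theorem 1.2 excludes $q=0$ and $q=1$. For a trigonometric polynomial $u$ near $u_0$, expansion about $\phi[s,u]$ then gives $P[s;\phi[s_0,u]]=O(|s-s_0|^2)$. Hence $\partial_s^2J[s_0;\phi[s_0,u]]=0$. Letting $u\to u_0$ gives a contradiction. q.e.d.

*Remark.* These bounds hold near every nonzero consistent record, however oscillatory, and however small the ball $V$. They also hold if the waveform term in (0.1) is replaced by the prediction error
$$\inf_u|\phi[s,u]-z^*|_r,$$
where $|\cdot|_r$ is defined for records as for waveforms. Indeed that term was used only in Step 3, and there the prediction error is at least $n^{-r}A/2$ by (0.2). So no other waveform estimate can predict the field with smaller loss.

## 2 Objectives with the Least Loss

In this section we construct objectives that attain the bound in Corollary 1.3(a). We specify each by its gradient $P$, and put $J[s;z]=\int_0^sP[s';z]\,ds'$. The only property of a local minimizer $s$ that we use is
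$$(s^*-s)\,P[s;z]\ge0.\tag{2.1}$$
This holds also at endpoint minimizers, and at all stationary points.

Given $s$, $z$ and $z^*=\phi[s^*,u^*]$, write
$$\eta_n=\|z_n-z_n^*\|,\qquad\eta=\|z-z^*\|,\qquad d_n=d\big(n(s^*-s)\big),\qquad a_n=|u_n^*|\,d_n .$$
Thus $a_n$ measures the harm done at frequency $n$ by the error in slope.

**Lemma 2.1** *Suppose that, for all $z$ and $z^*$, every local minimizer satisfies*
$$\Big(\sum_{n\le N}a_n^2\Big)^{1/2}\le CN^r\eta\qquad(N\ge1).$$
*Then $J$ is stable with loss $r$ at every nonzero consistent record. Moreover $|\phi[s,U[s;z]]-z^*|_r\le(C+1)\eta$.*

*Proof.* By (0.2), the $n$th coefficient of $U-u^*$ is at most $2a_n+\eta_n$ in modulus. That of $\phi[s,U]-z^*$ is at most $a_n+\eta_n$ in norm. Near a nonzero consistent record, $|u_n^*|$ is bounded below for some fixed $n$. The slope estimate then follows from $d_n\ge|s-s^*|/2$. q.e.d.

Our building block is the Hermitian form of the finite Hilbert transform,
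$$Q(f)=\frac1\pi\int_{\mathbb R}d\xi\ \operatorname{sgn}(\xi)\,|\langle f,e_\xi\rangle|^2,\qquad f\in H.$$
Plancherel's theorem reads $\int|\langle f,e_\xi\rangle|^2d\xi=\pi\|f\|^2$, so $Q$ has norm at most 1. Also $Q(\bar f)=-Q(f)$.

**Lemma 2.2** *For $\kappa\ne0$, $b\in\mathbb C$ and $g\in H$,*
$$\operatorname{sgn}(\kappa)\,Q(e_\kappa)\ge\tfrac25d(\kappa),\qquad \operatorname{sgn}(\kappa)\,Q(be_\kappa+g)\ge\frac{|b|^2d(\kappa)^2-30\|g\|^2}{5\,d(\kappa)}.$$

*Proof.* We may take $\kappa>0$. Write $d=d(\kappa)$. Then
$$Q(e_\kappa)=\frac2\pi\int_0^\kappa\operatorname{sinc}^2\xi\,d\xi\ \ge\ \frac{2\sin^21}{\pi}\,d\ \ge\ \frac25d .$$
Hence $Q(be_\kappa+g)\ge\frac25|b|^2d-2|b|\|g\|-\|g\|^2$. Now use $2|b|\|g\|\le\frac15|b|^2d+5\|g\|^2/d$ and $d\le1$. q.e.d.

Define
$$f_n=e_{-ns}z_n,\qquad\rho_n^2=\sum_{j\le n}\|f_j^\perp\|^2,\qquad\rho_0=0 .$$
The $f_n$ are the coefficients of the record after correction for the trial slope. The number $\rho_n$ is the least-squares residual at that slope in the frequencies up to $n$. For even $m\ge2$ and real $k\ge1$, define $J_{k,m}$ by
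$$P[s;z]=-\sum_{n\ge1}n^{1-k}\,\rho_n^{\,m-2}\,Q(f_n),\tag{2.2}$$
with $\rho_n^0=1$.

**Theorem 2.3** *The objective $J_{k,m}$ has degree $m$ and class $C^k$. For all $z\in F$, all consistent $z^*$, and all local minimizers $s$,*
$$\rho_N\le6\sqrt m\ N^{k/m}\,\|z-z^*\|\qquad(N\ge1).$$
*Consequently $J_{k,m}$ is stable with loss $k/m$ at every nonzero consistent record.*

*Proof.* The $l$th derivative in $s$ of multiplication by $e_{-js}$ has norm at most $j^l$ on $H$. Polarize each of the $m/2$ quadratic factors of $\rho_n^{m-2}Q(f_n)$. This gives a real $m$-linear form whose $C^l$ norm in $s$ is at most
$$Cn^l\,\|z^{(1)}\|\cdots\|z^{(m-2)}\|\ \|z_n^{(m-1)}\|\,\|z_n^{(m)}\| .$$
By interpolation the bound holds also for nonintegral $l$. Take $l=k-1$ and sum, using the Cauchy–Schwarz inequality. It follows that (2.2) is a continuous polynomial with values in $C^{k-1}$.

If $s=s^*$, then $\rho_N\le\eta$. Suppose $s\ne s^*$, and put
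$$\gamma_n=n^{1-k}/d_n .$$
This sequence is nonincreasing. Since $d_N\le Nd_1$, we have $\gamma_1/\gamma_N\le N^k$.

The function $f_n$ differs from $u_n^*e_{n(s^*-s)}$ by an element of norm $\eta_n$. In particular $\|f_n^\perp\|^2\le2a_n^2+2\eta_n^2$. Lemma 2.2 therefore gives
$$\operatorname{sgn}(s^*-s)\,Q(f_n)\ge\frac{\|f_n^\perp\|^2-62\eta_n^2}{10\,d_n}.$$
Inserting this in (2.1), we obtain
$$\sum_n\gamma_n\rho_n^{m-2}(\rho_n^2-\rho_{n-1}^2)\le62\sum_n\gamma_n\rho_n^{m-2}\eta_n^2 .\tag{2.3}$$

Let $S=\sup_N\gamma_N\rho_N^m$, which is finite. We have
$$\rho_n^{m-2}(\rho_n^2-\rho_{n-1}^2)\ge\tfrac2m(\rho_n^m-\rho_{n-1}^m).$$
Since $\gamma_n$ is nonincreasing, the first $N$ terms on the left of (2.3) sum to at least $\frac2m\gamma_N\rho_N^m$. So the left side is at least $2S/m$. On the right,
$$\gamma_n\rho_n^{m-2}=\gamma_n^{2/m}(\gamma_n\rho_n^m)^{1-2/m}\le\gamma_1^{2/m}S^{1-2/m}.$$
Thus $S^{2/m}\le31m\,\gamma_1^{2/m}\eta^2$, and
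$$\rho_N\le6\sqrt m\,(\gamma_1/\gamma_N)^{1/m}\,\eta .\tag{2.4}$$
This proves the estimate. Finally $a_n\le2\|f_n^\perp\|+2\eta_n$ by (0.2), so Lemma 2.1 applies. q.e.d.

*Remark.* For $m=2$, inequality (2.3) gives $\sum n^{-k}\|f_n^\perp\|^2\le62\eta^2$. The waveform estimate then holds in $H^{-k/2}$ itself. Moreover
$$-Q(f_n)=\frac1\pi\int d\xi\ \operatorname{sgn}(ns-\xi)\,|\langle z_n,e_\xi\rangle|^2$$
is nondecreasing in $s$, so $J_{k,2}$ is convex for every record. The minimizer of $J_{1,2}$ is the median of the apparent slope $\xi/n$ under the power spectrum of the record, clipped to $[-1,1]$. It can be found by bisection, and it gives
$$\|U-u^*\|_{H^{-1/2}}\le C\|z-z^*\|$$
with no condition on the noise level or on the oscillation of $u^*$.

For $k\ge m$ we need a smooth objective with loss 1. Differential semblance is one, for sufficiently oscillatory signals. The following variant needs no such hypothesis.

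**Proposition 2.4** *The objective with gradient*
$$P[s;z]=\frac1\pi\sum_n\int_{\mathbb R}d\xi\ \arctan(s-\xi/n)\,|\langle z_n,e_\xi\rangle|^2$$
*has degree 2 and class $C^\infty$. It is stable with loss 1 at every nonzero consistent record.*

*Proof.* The arctangent and all its derivatives are bounded, which gives the first assertion. For consistent data,
$$P[s;z^*]=\frac1\pi\sum_n|u_n^*|^2\int d\xi\ \arctan(s-s^*-\xi/n)\operatorname{sinc}^2\xi .$$
This vanishes at $s=s^*$. Its derivative on $[-1,1]$ is at least $c\|z^*\|^2$, as one sees by retaining only $|\xi|\le1$. Also
$$|P[s;z]-P[s;z^*]|\le C\eta\,(\|z^*\|+\eta).$$
If $\eta\le\|z^*\|$, then (2.1) yields $|s-s^*|\,\|z^*\|\le C\eta$. Otherwise the same bound follows from $|s-s^*|\le2$. Since $a_n\le n|s-s^*||u_n^*|$, Lemma 2.1 applies with $r=1$. q.e.d.

Corollary 1.3(a), Theorem 2.3 and Proposition 2.4 together prove our first main result.

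**Theorem 2.5** *Let $m\ge2$ be even, $1\le k\le\infty$, and $r\ge0$. Let $z_0$ be a nonzero consistent record. There is an objective of degree $m$ and class $C^k$ that is stable with loss $r$ at $z_0$ if and only if $r\ge\min(1,k/m)$.*

The exception for flat objectives in Corollary 1.3(b) cannot be removed. The following example shows this, although it has no computational value.

**Proposition 2.6** *There is an objective of class $C^\infty$ that is stable with loss 0 at every nonzero consistent record.*

*Proof.* Let $G_\pm\subset\mathbb R\times F$ consist of the pairs $(s,z)$ for which some model $(s^*,u^*)$ satisfies
$$\pm(s-s^*)>0,\qquad\Big(\sum a_n^2\Big)^{1/2}>4\eta .$$
These sets are open. Suppose a pair lay in both, with models of slopes $s'<s<s''$ and errors $\eta',\eta''$. By (0.2) and the monotonicity of $d$, the quantity $(\sum a_n^2)^{1/2}$ for either model is at most twice the distance between the two consistent records. Then both $4\eta'$ and $4\eta''$ would be less than $2(\eta'+\eta'')$, which is impossible. So the sets are disjoint.

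Write each as a countable union of open balls. For each ball take a smooth nonnegative radial function that is positive exactly on that ball. Sum these functions with sign $\pm$ on $G_\pm$, using coefficients that decrease so fast that every derivative converges uniformly. Let $P$ be the sum. Then (2.1) forces $(\sum a_n^2)^{1/2}\le4\eta$, and Lemma 2.1 applies. q.e.d.

## 3 Bandlimited Detection

The argument of Section 1 uses arbitrarily high frequencies. In this section we fix a band and allow the objective to depend on it. The loss of derivatives then becomes a large constant, whose size we estimate.

Let $F_{N,M}$ consist of the records with $z_n=0$ unless $N\le n\le M$, and put $B=M/N$. Here an objective of degree $m$ is any function $J[s;z]$ that is continuous in $s$ and polynomial of degree at most $m$ in $z\in F_{N,M}$. Write
$$\rho[s;z]=\min_u\|z-\phi[s,u]\|.$$
Let $\Lambda(J)\in[1,\infty]$ be the least constant such that
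$$\rho[s;z]\le\Lambda(J)\min_{|s'|\le1}\rho[s';z]$$
for every $z\in F_{N,M}$ and every local minimizer $s$ of $J[\cdot\,;z]$. Let $\Lambda_m(N,M)$ be the infimum of $\Lambda(J)$ over objectives of degree $m$.

**Theorem 3.1** *There are absolute constants $c,C>0$ such that, for all integers $1\le N\le M$,*
$$c\,B^{1/5}\le\Lambda_2(N,M)\le C\,B^{1/5}.$$
*For each even $m\ge4$ there is $c_m>0$ such that*
$$c_m\,B^{1/(2m^2+3)}\le\Lambda_m(N,M)\le6\sqrt m\,B^{1/m}.$$

*Proof of the lower bounds.* We may assume $M>N$ and $\Lambda=\Lambda(J)<\infty$. For any consistent $z^*$ and any local minimizer $s$, (0.2) gives
$$\Big(\sum a_n^2\Big)^{1/2}\le2\rho[s;z^*]\le2(\Lambda+1)\eta\le4\Lambda\eta .\tag{3.1}$$
Put $\epsilon=1/(20\Lambda)$. For real $A,y$, let $z(A,y)$ be the record whose only nonzero coefficients are
$$z_N=A+iyx,\qquad z_M=e_1 .$$
In one range of parameters the high frequency determines the slope. In another it must be treated as noise.

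*Range I: $|y|\le\epsilon$ and $|A|\le\epsilon B$.* Compare with the model $s^*=1/M$, $u_N^*=A$, $u_M^*=1$. Then
$$\eta\le|y|+|A|/B\le2\epsilon .$$
By (3.1), $a_M\le2/5$. So every local minimizer exceeds $1/(2M)$.

*Range II: $|y|\ge1/\epsilon$ and $|A|\ge|y|/\epsilon$.* Compare with the model $s^*=y/(AN)$, $u_N^*=A$, $u_M^*=0$. Then
$$\eta\le\frac{y^2}{2|A|}+1\le2\epsilon|y| .$$
By (3.1), $a_N\le2|y|/5$. So every local minimizer satisfies $|s-s^*|<|s^*|/2$.

Consider the polynomials
$$p_h(A,y)=\sum_\pm\Big(J[-h;z(\pm A,\pm y)]-J[h;z(\pm A,\pm y)]\Big),$$
where the signs are taken together. Fix a point of either range and let $h>0$ be small. By Lemma 1.1, $p_h$ is positive there in Range I, and has the sign of $Ay$ in Range II. In particular $p_h\ne0$.

Normalize the coefficient vector of $p_h$, and let $h\to0$ along a convergent subsequence. We obtain a nonzero polynomial $p=\sum p_{ij}A^iy^j$ of degree at most $m$ that satisfies the weak forms of these inequalities. Since $p(-A,-y)=p(A,y)$, we can write $p=E+O$, where $E$ is even in each variable and $O$ is odd in each. Comparing $y$ with $-y$ gives
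$$|O|\le E\ \text{ in Range I},\qquad |E|\le O\ \text{ in Range II when }A,y>0 .\tag{3.2}$$

Suppose first that $m=2$. Then
$$E=p_{00}+p_{20}A^2+p_{02}y^2,\qquad O=p_{11}Ay .$$
Letting $A\to\infty$ in Range II gives $p_{20}=0$. Also $p_{11}>0$, since otherwise (3.2) would force $p=0$. Scale so that $p_{11}=1$. The points $(\epsilon^{-2},\epsilon^{-1})$ and $(2\epsilon^{-2},2\epsilon^{-1})$ of Range II give
$$|p_{00}+p_{02}\epsilon^{-2}|\le\epsilon^{-3},\qquad|p_{00}+4p_{02}\epsilon^{-2}|\le4\epsilon^{-3}.$$
Hence $|p_{02}|\le\frac53\epsilon^{-1}$ and $|p_{00}|\le\frac83\epsilon^{-3}$. The point $(\epsilon B,\epsilon)$ of Range I now gives
$$\epsilon^2B\le p_{00}+p_{02}\epsilon^2\le5\epsilon^{-3}.$$
Thus $\Lambda\ge\frac1{20}(B/5)^{1/5}$.

For general even $m$ we compare dominant monomials, as in the method of Newton polygons. We may assume $B>4\epsilon^{-3}$, since otherwise the bound already holds. For $a>0$, let $\mathcal E(a)$ be the maximum of $|p_{ij}|a^i$ over even $i,j$, and let $\mathcal O(a)$ be the maximum over odd $i,j$.

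Let $2\epsilon^{-2}\le a\le\epsilon B/2$. Then $[a,2a]\times[-\epsilon,\epsilon]$ lies in Range I, and $[a,2a]\times[1/\epsilon,2/\epsilon]$ lies in Range II. Rescale these rectangles and use the equivalence of norms on polynomials. From (3.2) we obtain
$$\mathcal O(a)\le C_m\epsilon^{-m}\mathcal E(a),\qquad\mathcal E(a)\le C_m\epsilon^{-m}\mathcal O(a).$$
So neither function vanishes, and $|\log(\mathcal E/\mathcal O)|\le\log(C_m\epsilon^{-m})$.

As a function of $\log a$, the quantity $\log(\mathcal E/\mathcal O)$ is piecewise linear with at most $m$ pieces. Each slope is an odd integer, so each piece has length at most $2\log(C_m\epsilon^{-m})$. Adding the lengths gives
$$\epsilon^3B/4\le(C_m\epsilon^{-m})^{2m},$$
which is the stated bound. q.e.d.

The objective $J_{1,2}$ yields only the upper bound $CB^{1/2}$. To reach $B^{1/5}$ we need a second form, one that ignores the part of the record fitted at the trial slope.

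**Lemma 3.2** *There is a bounded Hermitian form $R$ on $H$ such that*
$$R(f)=R(f^\perp),\qquad\operatorname{sgn}(\kappa)\,R(e_\kappa)\ge c\,d(\kappa)^3 .$$

*Proof.* The function $\kappa\mapsto Q(e_\kappa^\perp)$ is smooth, odd and $O(\kappa^2)$, hence $O(|\kappa|^3)$. Since $Q(1)=0$, Lemma 2.2 gives
$$Q(e_\kappa^\perp)\ge\tfrac25-2|\operatorname{sinc}\kappa|\ge\tfrac15\qquad(\kappa\ge10).$$

Choose a smooth, even function $\chi\ge0$ with integral 1 and support in $[-\frac1{10},\frac1{10}]$. Put
$$\ell_j(f)=(-1)^j\int\chi^{(j)}f\,dx,\qquad\hat\chi(\kappa)=\int\chi(x)\cos\kappa x\,dx .$$
Then $\ell_j(e_\kappa)=(i\kappa)^j\hat\chi(\kappa)$, and $\hat\chi\ge\cos1$ on $[0,10]$. Set
$$R(f)=Q(f^\perp)+K\operatorname{Im}\big(\ell_2(f)\overline{\ell_1(f)}\big).$$
Both $\ell_1$ and $\ell_2$ annihilate constants, and
$$R(e_\kappa)=Q(e_\kappa^\perp)+K\kappa^3\hat\chi(\kappa)^2 .$$
This is odd in $\kappa$, and satisfies the required bound when $K$ is large. q.e.d.

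*Proof of the upper bounds in Theorem 3.1.* Given $z\in F_{N,M}$, let $z^*$ be a consistent record nearest to $z$. It lies in $F_{N,M}$, and $\eta=\min_{s'}\rho[s';z]$. It suffices to consider local minimizers $s\ne s^*$.

For degree $m$, use $J_{1,m}$. All sums in the proof of Theorem 2.3 now run from $N$ to $M$, and $\gamma_N/\gamma_M=d_M/d_N\le B$. So (2.4) becomes $\rho[s;z]\le6\sqrt m\,B^{1/m}\eta$.

For degree 2, put
$$\lambda=B^{1/5},\qquad b_n=\min\Big(\frac{n}{N\lambda},\ \lambda^2\Big),$$
and define the objective by
$$P[s;z]=-\sum_{n=N}^M\big(b_nQ(f_n)+\lambda R(f_n)\big).$$
Since $1\le n/N\le\lambda^5$, the weights satisfy
$$\lambda^{-1}\le b_n\le\lambda^2,\qquad\lambda^{-3}\le Nb_n/n\le\lambda^{-1}.$$

Let $\theta=N|s-s^*|$ and $\mu=\max(1,\lambda^{-3}/\theta)$. We have
$$\frac{b_n}{d_n}=\max\Big(b_n,\frac{Nb_n}{n\theta}\Big),\qquad\frac{b_n}{d_n}+\lambda d_n\ge2\sqrt{\lambda b_n}\ge2 .$$
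It follows that, for every $n$ in the band,
$$\frac{b_n}{d_n}+\lambda d_n\ge\mu,\qquad\frac{b_n}{d_n}\le\lambda^2\mu .\tag{3.3}$$

By Lemma 3.2 and (0.2),
$$\operatorname{sgn}(s^*-s)\,R(f_n)\ge c\,d_na_n^2-C(a_n\eta_n+\eta_n^2).$$
Combining this with Lemma 2.2 and (3.3), and using $\lambda,\mu\ge1$, we find
$$\begin{aligned}
\operatorname{sgn}(s^*-s)\big(b_nQ(f_n)+\lambda R(f_n)\big)
&\ge c\Big(\frac{b_n}{d_n}+\lambda d_n\Big)a_n^2-\frac{6b_n}{d_n}\eta_n^2-C\lambda(a_n\eta_n+\eta_n^2)\\
&\ge\mu\big(c\,a_n^2-C\lambda a_n\eta_n-C\lambda^2\eta_n^2\big)\\
&\ge\mu\big(\tfrac c2\,a_n^2-C'\lambda^2\eta_n^2\big).
\end{aligned}$$
By (2.1), the left sides have nonpositive sum. Since $\mu$ does not depend on $n$, we conclude that $\sum a_n^2\le C\lambda^2\eta^2$. Finally,
$$\rho[s;z]\le\Big(\sum a_n^2\Big)^{1/2}+\eta\le CB^{1/5}\eta .$$
q.e.d.

*Remark.* The lower bounds use only the two extreme frequencies, and allow arbitrary coupling between them. In particular, as long as the reduced objective is quadratic in the data and continuous in the slope, no choice of differential semblance weight, annihilator or data filter can improve on the order $B^{1/5}$.
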